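\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Deterministic Scheduling with Prediction Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that does not know its job sizes may be given $k$ predicted orderings of the jobs. It should then do well whenever the smallest prediction error $\eta$ is small. For total completion time, Dinitz, Im, Lavastida, Moseley, and Vassilvitskii gave a randomized algorithm of expected cost $(1+\eps)\opt+O(\eps^{-5})\eta$, provided that no set of $\Theta(\eps^{-4}(\log\log n+\log(k/\eps)))$ jobs accounts for much of the optimum. Later algorithms for erroneous portfolios also rely on random sampling.

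We give a \emph{deterministic} algorithm of cost $(1+\eps)\opt+O(\eps^{-1})\eta$ which needs the assumption only for sets of $O(\eps^{-3/2}\log(k/\eps))$ jobs. With no assumption at all, and even for weighted jobs, the same bound holds with an additive term $O(\eps^{-1}\log(k/\eps))\sum_j w_jp_j$. We prove matching lower bounds for deterministic algorithms. The coefficient of $\eta$ is optimal for every $k\ge 2$, and the set size and the coefficient of the additive term are optimal for $k\ge\eps^{-3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Machine-learned predictions can let an online algorithm beat its worst-case lower bounds. Non-clairvoyant scheduling is a standard example. When the size of a job is revealed only at its completion, the best competitive ratio for total completion time is $2$~\cite{MPT94}, but a correct prediction of the order of the sizes is enough to schedule optimally~\cite{LM22}. Since one model is rarely accurate on every workload, it is natural to keep a \emph{portfolio} of predictions and to compete with the one that is best on the instance at hand.

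The known way to do this is to process a random sample of the jobs and use it to judge the predictions. This requires the job sizes to be independent of the scheduler's random choices. A deterministic scheduler cannot trust its sample, since the jobs it examines may be exactly those on which the best prediction is wrong. In this paper we determine how well a portfolio can be used without randomness.

\paragraph{Previous work on scheduling with multiple predictions.}
Let there be $n$ unweighted jobs and $k$ predicted orderings, and let $\eta$ be the cost of the best ordering minus $\opt$. Dinitz et al.~\cite{DILMV22} introduced the problem. Their main theorem assumes that, for a small absolute constant $c$,
\begin{equation}\label{eq:assume}
\opt(S)\le c\,\eps\cdot\opt\quad\text{for every set $S$ of at most $\kappa$ jobs,}
\end{equation}
where $\kappa=\Theta(\eps^{-4}(\log\log n+\log k+\log(1/\eps)))$ and $\opt(S)$ is the optimum for the jobs of $S$ alone. It gives a randomized algorithm of expected cost at most $(1+\eps)\opt+(1+\eps)\eps^{-5}\eta$.

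For sizes at most $1$, Eli\'a\v{s} et al.~\cite{EKMM24} gave a randomized algorithm whose cost is $\opt+\eta+O(n^{5/3}\log^{1/3}k)$ with high probability. Benomar et al.~\cite{BCLS25} extended this approach to portfolios of more general scheduling algorithms. Eli\'a\v{s} et al.\ also gave a deterministic algorithm of cost $\opt+k\sqrt{2\opt}$, with a better bound when there are only two distinct sizes. Their deterministic results need each prediction to list all the sizes, and one prediction to be exactly right. We know of no earlier deterministic algorithm that approaches $\opt$ given a portfolio of erroneous orderings.

\subsection{Our Results and Contributions}

\paragraph{A Deterministic Algorithm.}
In Section~\ref{sec:sched} we allow each job to have a weight $w_j$ as well as a size $p_j$. We give a deterministic algorithm whose weighted completion time, on every instance, is at most
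\begin{equation}\label{eq:intro}
(1+\eps)\opt+O\Big(\frac1\eps\Big)\,\eta+O\Big(\frac{\log(2k/\eps)}{\eps}\Big)\sum_j w_jp_j .
\end{equation}
For unit weights, a sharper form of the last term improves the theorem of~\cite{DILMV22} as follows.

\begin{center}
\begin{tabular}{llcc}
\toprule
 & algorithm & coefficient of $\eta$ & $\kappa$ in \eqref{eq:assume}\\
\midrule
Dinitz et al.~\cite{DILMV22} & randomized & $O(\eps^{-5})$ & $O(\eps^{-4}(\log\log n+\log(k/\eps)))$\\
Corollary~\ref{cor:unit} & deterministic & $O(\eps^{-1})$ & $O(\eps^{-3/2}\log(k/\eps))$\\
\bottomrule
\end{tabular}
\end{center}

For sizes at most $1$ and $\eta=O(n)$, we obtain cost $\opt+O(n^{3/2}\sqrt{\log(kn)})$ (Corollary~\ref{cor:regret}). In this range we improve the exponent $5/3$ of the randomized algorithms in~\cite{EKMM24,BCLS25}.

\paragraph{Matching Lower Bounds.}
In Section~\ref{sec:lower} we show that a deterministic algorithm must pay $\Omega(1/\eps)$ times $\eta$, even with two predictions and an additive allowance of $o(n^2)$. So the coefficient $1$ in~\cite{EKMM24,BCLS25}, which makes those algorithms preferable when $\eta$ is large and sizes are bounded, cannot be achieved without randomness. For $k\ge\eps^{-3}$ we also show that neither the last coefficient in~\eqref{eq:intro} nor our $\kappa$ can be improved deterministically by more than a constant factor.

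\paragraph{Techniques.}
Our algorithm never estimates the error of a prediction. It raises a level $y$ and runs jobs as it goes. The \emph{excess} of a job that has been run is the amount by which its size exceeds $y$. Before passing $y$, the algorithm makes sure that each prefix of each prediction holds excess proportional to its number of waiting jobs. If a short job is kept waiting, the excess ahead of it then witnesses inversions in that prediction. Meanwhile the total excess must stay small, because it measures the delay we cause. The difficulty is that excess disappears as $y$ rises, at times chosen by the adversary. We handle this with \emph{virtual probes}. For any job, either running it cannot increase a certain potential, or some size would increase it. In the second case, crediting the job with that fictitious size decreases the potential and uses no machine time.

\subsection{Related Work}

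Scheduling with a single prediction was studied in~\cite{PSK18,IKMP21,LM22}, and the trade-off between consistency and robustness most recently in~\cite{BP26,LCL26}. We use the error measure of Lindermayr and Megow~\cite{LM22}, who also expressed it as a sum over inversions. The plan of working in rounds, processing a few jobs partially, and charging to inversions follows~\cite{IKMP21,DILMV22}. Geometric rounds starting from an infinitesimal scale appear in~\cite{JSSW25}.

The closest result in learning theory is the deterministic apple tasting algorithm of Chase and Mehalel~\cite{CM24}. They use exponential weights to decide when to explore, and they prove a similar separation from randomized learners. Their work motivated our approach. Our potential is a standard one from multiplicative weights and derandomization~\cite{R88,AHK12}. Constructing fictitious outcomes that a family of tests cannot distinguish from real ones is in the spirit of~\cite{TTV09,GJNPR22}. Our lower bounds use three job sizes, as does the lower bound of~\cite{EKMM24}, and their adversaries resemble those of~\cite{CM24}.

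\section{Deterministic Scheduling with Predicted Permutations}\label{sec:sched}

A set $J$ of $n$ jobs is available at time $0$ on one machine, and preemption is allowed. Job $j$ has a known weight $w_j>0$ and a size $p_j>0$ that is revealed only at its completion time $C_j$. We minimize $\sum_j w_jC_j$, and we write $\alg$ for the algorithm's cost. The \emph{ratio} of $j$ is $\rho_j=p_j/w_j$. Processing jobs in order of increasing ratio is optimal~\cite{S56}.

Write $w(S)=\sum_{j\in S}w_j$ and $G(x)=w(\{j:\rho_j>x\})$. Integrals are over $(0,\infty)$ unless limits are shown. We have
\begin{equation}\label{eq:opt}
\opt=\sum_j w_jp_j+\sum_{i<j}w_iw_j\min\{\rho_i,\rho_j\}\ \ge\ \frac12\int G(x)^2\,dx .
\end{equation}
We are given permutations $\sigma_1,\dots,\sigma_k$ of $J$. The error of a permutation $\sigma$ is the cost of following it minus $\opt$. Writing $u<_\sigma i$ when $u$ precedes $i$ in $\sigma$, it equals
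\begin{equation}\label{eq:eta}
\eta(\sigma)=\sum_{u<_\sigma i}w_uw_i(\rho_u-\rho_i)^+ .
\end{equation}
Our additive term is defined, for $\theta>0$, by
\[
\gamma_\theta(x)=\sum_{j:\rho_j>x}w_j\min\{G(x),\theta w_j\},\qquad \Gamma_\theta=\int\gamma_\theta(x)\,dx .
\]
Note that $\Gamma_\theta\le\theta\sum_jw_j^2\rho_j=\theta\sum_jw_jp_j$, so the following theorem implies~\eqref{eq:intro}. All constants hidden by $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $\theta=\eps^{-1}\ln(2k/\eps)$. There is a deterministic non-clairvoyant algorithm such that, on every instance and for all $\ell\in[k]$,
\[
\alg\le(1+\eps)\opt+O\big(\eta(\sigma_\ell)/\eps\big)+O(\Gamma_\theta).
\]
\end{theorem}

\subsection{Algorithm}

Fix an integer $T\ge100$, which will be $\Theta(1/\eps)$. Let $\delta=1/T$ and $L=\ln(4kT^2)$.

There is one \emph{round} for each $q\in\{2^a:a\in\mathbb Z\}$, in increasing order. Let $A_q$ be the set of jobs alive (that is, unfinished) at the start of round $q$, and let $W_q=w(A_q)$. If $A_q$ is empty, the round does nothing. The round passes through $T$ \emph{levels}
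\[
y_t=(1+t\delta)q,\qquad t=1,\dots,T .
\]
Each level belongs to exactly one round. In particular, $q$ is the last level of round $q/2$.

To \emph{probe} $j$ in round $q$ is to process it alone until it completes or its total processing reaches $4qw_j$. This reveals $z_j=\min\{\rho_j,4q\}$. The probe \emph{fails} if $\rho_j>4q$. A job is probed at most once per round. For $z\in[0,4q]$ put
\[
\phi_t(z)=\frac{(z-y_t)^+}{4q}\in[0,1].
\]
Round $q$ consists of three steps.

\paragraph{Step 1. Probing Heavy Jobs.}
Let $h=\delta W_q/L$. A job $j\in A_q$ is \emph{heavy} if $w_j>h$ and \emph{light} otherwise. Its \emph{rate} is
\[
r_j=\min\{1,\max\{\delta,w_j/h\}\}.
\]
Probe all heavy jobs in order of index. These probes count as part of level $y_1$.

\paragraph{Step 2. Building Tests.}
For each $\ell$, list the light jobs in the order $\sigma_\ell$ and cut the list into blocks, closing a block as soon as its weight reaches $\delta W_q$. There are at most $T$ blocks, each of weight at most $2\delta W_q$. For each nonempty union $P$ of initial blocks and each nonempty union $Q$ of final blocks, define functions on the light jobs by
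\[
f_P(j)=\one[j\in P]\,\frac{w_j}{r_jh},\qquad f^Q(j)=\one[j\in Q]\,\frac{w_j}{h}.
\]
These \emph{tests} take values in $[0,1]$. Over all $\ell$ they form a family $\cF$ with $|\cF|\le2kT$. For every $f\in\cF$, light job $j$, and $t\in[T]$, initialize \emph{multipliers} $\pi^+_{f,t}=\pi^-_{f,t}=1$ and a \emph{credit} $v_{j,t}=0$.

\paragraph{Step 3. Real and Virtual Probes.}
For $t=1,\dots,T$, level $y_t$ proceeds as follows. While some light job $j$ not yet probed in this round has $v_{j,t}<r_j$, take the one of smallest index and let
\[
g(z)=\sum_{f\in\cF}\sum_{\tau=t}^T f(j)\,\phi_\tau(z)\,\big(\pi^+_{f,\tau}-\pi^-_{f,\tau}\big).
\]
\begin{itemize}
\item If $g(z)>0$ for some $z\in\{y_{t+1},\dots,y_T,4q\}$, take the smallest such $z$ and make a \emph{virtual probe}. For all $f$ and all $\tau\ge t$, add $r_j\phi_\tau(z)$ to $v_{j,\tau}$ (once for each $\tau$) and multiply $\pi^\pm_{f,\tau}$ by $1\mp\frac12r_jf(j)\phi_\tau(z)$. This takes no machine time, and $j$ remains unprobed.
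\item Otherwise, probe $j$. For all $f$ and all $\tau\ge t$, multiply $\pi^\pm_{f,\tau}$ by $1\pm\frac12f(j)\phi_\tau(z_j)$.
\end{itemize}

A virtual probe raises $v_{j,t}$ by at least $r_j\delta/4$, so there are at most $4T$ of them per job and level. Hence a round uses $\mathrm{poly}(n,k,T)$ arithmetic operations.

The schedule is well defined although there is no first round. Until some job completes, every probe returns $4q$. The decisions are invariant under scaling $q$, so all these rounds probe the same sequence of jobs, which can be computed in advance. The rounds up to $q$ take total time at most $4q\,w(J)$. If a scale $q_0$ with $4q_0<\min_j\rho_j$ is known, starting at round $q_0$ gives the same completion times.

The next lemma states what the three steps achieve. The first part says that a prefix with many waiting jobs holds much excess. The second part limits the excess.

\begin{lemma}\label{lem:probe}
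Let $y$ be a level of round $q$, and let $S_y$ be the set of jobs probed in round $q$ by the end of level $y$. For every prefix $U$ and every suffix $V$ of any $\sigma_\ell$,
\begin{align}
w\big((U\cap A_q)\setminus S_y\big)&\le\frac1{2\delta q}\sum_{u\in U\cap S_y}w_u(z_u-y)^++5\delta W_q,\label{eq:P1}\\
\frac1q\sum_{u\in V\cap S_y}w_u(z_u-y)^+&\le16\sum_{j\in V\cap A_q}r_jw_j+20\delta W_q.\label{eq:P2}
\end{align}
\end{lemma}

\subsubsection{Subprocedure: Proof of Lemma~\ref{lem:probe}}

Consider the potential $\Phi=\sum_{f,t}(\pi^+_{f,t}+\pi^-_{f,t})$. A virtual probe changes it by exactly $-\frac12r_jg(z)<0$. A real probe in Step~3 changes it by exactly $\frac12g(z_j)$. The function $g$ vanishes on $[0,y_t]$ and is affine between consecutive points of $y_t,\dots,y_T,4q$. So when we make a real probe, $g\le0$ on all of $[0,4q]$. Thus $\Phi$ never increases. The multipliers are positive, so each stays at most $2|\cF|T\le e^L$.

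We need two facts about credits. First, at the end of level $y_t$ every unprobed light job has $v_{j,t}\ge r_j$. Second, $v_{j,\tau}\le2r_j$ always. Indeed, during level $y_t$ we have $v_{j,\tau}\le v_{j,t}$ for all $\tau\ge t$, because $\phi_\tau\le\phi_t$. A virtual probe occurs only when $v_{j,t}<r_j$, and it adds at most $r_j$.

Now let $y=y_t$ and fix a test $f$. At the end of level $y$, define the sums over light jobs
\[
X=\sum_{j\in S_y}f(j)\phi_t(z_j),\qquad Y=\sum_jf(j)v_{j,t}.
\]
For $a\in[0,1]$ we have $\ln(1+a/2)\ge0.4a$ and $\ln(1-a/2)\ge-0.8a$. Hence $\ln\pi^-_{f,t}\ge0.4Y-0.8X$ and $\ln\pi^+_{f,t}\ge0.4X-0.8Y$. Both logarithms are at most $L$, so
\begin{equation}\label{eq:XY}
Y\le2X+3L,\qquad X\le2Y+3L.
\end{equation}

To prove~\eqref{eq:P1}, let $P$ be the largest union of initial blocks of $\sigma_\ell$ contained in $U$. If $P$ is nonempty, apply~\eqref{eq:XY} to $f_P$. Using the first fact, $r_j\ge\delta$, and $hL=\delta W_q$, we get
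\[
w(P\setminus S_y)\le hY\le2hX+3\delta W_q\le\frac2\delta\sum_{u\in P\cap S_y}w_u\phi_t(z_u)+3\delta W_q .
\]
The light jobs of $U\setminus P$ lie in one block, so they weigh at most $2\delta W_q$. All heavy jobs are in $S_y$. This gives~\eqref{eq:P1}.

To prove~\eqref{eq:P2}, let $Q$ be the largest union of final blocks of $\sigma_\ell$ contained in $V$. If $Q$ is nonempty, apply~\eqref{eq:XY} to $f^Q$. By the second fact,
\[
\sum_{u\in Q\cap S_y}w_u\phi_t(z_u)=hX\le2hY+3\delta W_q\le4\sum_{j\in Q}r_jw_j+3\delta W_q .
\]
When we extend the sum to $V\cap S_y$, the light jobs of $V\setminus Q$ add at most $2\delta W_q$, and a heavy job $j$ adds at most $w_j=r_jw_j$. Multiplying by $4$ gives~\eqref{eq:P2}. \qed

\medskip
The lemma also shows that the algorithm finishes. Once $q\ge\max_j\rho_j$, every probe completes its job, and~\eqref{eq:P1} with $U=J$ and $y=2q$ gives $W_{2q}\le5\delta W_q$. A nonzero $W_q$ is at least $\min_jw_j$, so $W_q=0$ for all large $q$.

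\subsection{Analysis of the Algorithm's Performance}

Fix any prediction $\sigma=\sigma_\ell$ and let $\eta=\eta(\sigma)$. From now on, prefixes and suffixes are those of $\sigma$. We split the error in two ways, by job and by threshold:
\[
D_i=\sum_{u<_\sigma i}w_u(\rho_u-\rho_i)^++\sum_{u>_\sigma i}w_u(\rho_i-\rho_u)^+,\qquad
I(x)=\sum_{\substack{u<_\sigma i\\ \rho_i\le x<\rho_u}}w_uw_i .
\]
By~\eqref{eq:eta},
\begin{equation}\label{eq:split}
\sum_iw_iD_i=2\eta,\qquad\int I(x)\,dx=\eta .
\end{equation}
Write $i\prec j$ if the algorithm completes $i$ before $j$. Let $K_q$ be the set of jobs completed in round $q$. Define
\begin{align*}
B_q&=20\delta W_{q/2}+\max_{y}\ \frac1q\sum_{u\in S_y}w_u(z_u-y)^+,\\
R_q&=\sum_{i\in K_q}\sum_{j\succ i}w_iw_j(\rho_i-\rho_j)^+,
\end{align*}
where the maximum is over the levels of round $q$. Thus $B_q$ bounds the excess in round $q$, and $R_q$ is the cost of the inversions we make in it.

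\begin{lemma}\label{lem:decomp}
$\alg\le\opt+\sum_qR_q+2\sum_qqB_qW_q$.
\end{lemma}
\begin{proof}
The machine never idles. So $C_j$ equals $\sum_{i\preceq j}p_i$ plus the processing given before time $C_j$ to jobs $i\succ j$. By~\eqref{eq:eta} applied to the order $\prec$, the first part contributes $\opt+\sum_qR_q$ to the objective. The second part comes entirely from failed probes. A failed probe of $i$ in round $q$ takes time at most $4qw_i=2w_i(z_i-2q)$. So the failed probes of round $q$ take time at most $2qB_q$, and they delay only jobs of $A_q$.
\end{proof}

We bound the two sums in turn. Both bounds use the following observation.

\begin{lemma}\label{lem:half}
Let $N$ be a nonempty set of jobs with ratios at most $x$. There is a prefix $U$ such that $w(U\cap N)\ge w(N)/2$ and $w(\{u\in U:\rho_u>x\})\le2I(x)/w(N)$.
\end{lemma}
\begin{proof}
Take the shortest prefix with the first property. Its last job is in $N$. That job and the later members of $N$ weigh more than $w(N)/2$ in total. Each of them forms a pair counted by $I(x)$ with every $u\in U$ of ratio above $x$.
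\end{proof}

\paragraph{Bounding the Alive Weight.}
For $x>0$ let $q(x)$ be the round $q$ with $x\in[q/2,q)$, and let
\[
M(x)=w(\{j\in A_{q(x)}:\rho_j\le x\}).
\]
Then $W_{q(x)}\le G(x)+M(x)$. Put $Z=\sum_qqW_q^2$, which is finite because $W_q$ is bounded and vanishes for large $q$. Note that $\int W_{q(x)}^2\,dx=Z/2$ and $\int W_{q(x)/2}^2\,dx=Z$.

\begin{lemma}\label{lem:alive}
$Z=O(\opt+\eta/\delta)$ and $\int M(x)^2\,dx=O(\delta^2\opt+\eta/\delta)$.
\end{lemma}
\begin{proof}
Let $q=q(x)$ and suppose that $M(x)>20\delta W_{q/2}$. Apply Lemma~\ref{lem:half} to the jobs counted by $M(x)$, obtaining a prefix $U$. None of these jobs was probed in round $q/2$, since a probe would have completed it. Apply~\eqref{eq:P1} to round $q/2$ at level $q$. There $(z_u-q)^+$ is at most $q$, and it is zero unless $\rho_u>x$. Hence
\[
\frac{M(x)}2\le\frac1{\delta q}\cdot q\cdot\frac{2I(x)}{M(x)}+5\delta W_{q/2}\le\frac{2I(x)}{\delta M(x)}+\frac{M(x)}4,
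\]
which gives $M(x)^2\le8I(x)/\delta$. So for every $x$ we have $M(x)^2\le400\delta^2W_{q(x)/2}^2+8I(x)/\delta$, and therefore
\[
\int M(x)^2\,dx\le400\delta^2Z+8\eta/\delta .
\]
Together with~\eqref{eq:opt}, this gives
\[
Z/2\le2\int G(x)^2dx+2\int M(x)^2dx\le4\opt+800\delta^2Z+16\eta/\delta .
\]
Since $800\delta^2\le1/4$, both claims follow.
\end{proof}

\paragraph{Bounding the Excess.}
Next we show that the excess is affordable.

\begin{lemma}\label{lem:budget}
$\sum_qqB_qW_q=O(\delta\,\opt+\eta/\delta+\Gamma_{L/\delta})$.
\end{lemma}
\begin{proof}
Fix $x$, and let $q=q(x)$ and $a=\sqrt{I(x)}$. Let $U$ be the longest prefix in which the jobs of ratio above $x$ weigh at most $a$, and let $V=J\setminus U$. Then the jobs of $V$ with ratio at most $x$ also weigh at most $a$. Otherwise they would all be preceded by a set of jobs of ratio above $x$ and weight more than $a$, which would give $I(x)>a^2$.

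At a level $y$ of round $q$, the quantity $(z_u-y)^+$ is at most $3q$, and it is zero unless $\rho_u>x$. We use this bound on $U$, and~\eqref{eq:P2} with $r_j\le1$ on $V$. Since $W_q\le W_{q/2}$,
\[
B_q\le40\delta W_{q/2}+19a+16\sum_{j\in A_q:\,\rho_j>x}r_jw_j .
\]
We now multiply by $W_q$. We have $aW_q\le\delta W_q^2+I(x)/\delta$, and the definition of the rates gives $r_jW_q\le\delta W_q+\min\{W_q,Lw_j/\delta\}$. Moreover,
\[
\sum_{j:\rho_j>x}w_j\min\{W_q,Lw_j/\delta\}\le2\gamma_{L/\delta}(x)+2M(x)^2 .
\]
Indeed, if $M(x)\le G(x)$ then $W_q\le2G(x)$, and otherwise the sum is at most $G(x)W_q\le2M(x)^2$. Thus
\[
B_qW_q=O\big(\delta W_{q/2}^2+I(x)/\delta+M(x)^2+\gamma_{L/\delta}(x)\big).
\]
The left side integrates over $x$ to $\frac12\sum_qqB_qW_q$. Lemma~\ref{lem:alive} and~\eqref{eq:split} bound the integral of the right side.
\end{proof}

\paragraph{Charging the Inversions.}
The main step is to charge our inversions to those of $\sigma$ while losing only one factor of $1/\delta$.

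\begin{lemma}\label{lem:inv}
For every round $q$,
\[
R_q=O\Big(qB_qW_q+\frac1\delta\sum_{i\in K_q}w_iD_i+\frac1\delta\int_{q/2}^{4q}I(x)\,dx\Big).
\]
\end{lemma}
\begin{proof}
We may assume $W_q>0$, so $B_q>0$. Both jobs of any pair counted by $R_q$ lie in $A_q$.

We first restate~\eqref{eq:P1}. Let $s\ge q$ be a level of any round, let $U$ be a prefix, and let $N\subseteq U$ be a set of jobs of ratio at most $s$ that are alive at the end of level $s$. This level belongs to a round $q'\ge q/2$. No job of $N$ has been probed in round $q'$ by then, since it would have completed. As $5\delta W_{q'}\le5\delta W_{q/2}\le B_q/4$, we get
\begin{equation}\label{eq:hit}
w(N)\le\frac1{\delta q}\sum_{u\in U}w_u(\rho_u-s)^++\frac{B_q}4 .
\end{equation}

\smallskip\noindent\emph{Jobs $i\in K_q$ with $\rho_i\le q$.}
The jobs $j>_\sigma i$ contribute at most $w_iD_i$ to $R_q$. For the others, apply~\eqref{eq:hit} with $s=q$, $U=\{u:u<_\sigma i\}$, and $N=\{j\in U:j\succ i,\ \rho_j<\rho_i\}$. Since $\rho_i\le q$, the sum in~\eqref{eq:hit} is at most $D_i$. Each $j\in N$ has $\rho_i-\rho_j\le q$, so these jobs contribute at most $w_i(D_i/\delta+qB_q/4)$. The sum over $i$ is within the claimed bound.

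\smallskip\noindent\emph{Jobs $i\in K_q$ with $\rho_i>q$.}
Let $K$ be the set of these jobs. Their ratios lie in $(q,4q]$. For $i\in K$ and $j\succ i$, let $s_{ij}$ be the largest level in $[q,\rho_i]$ at the end of which $j$ is alive. It exists because level $q$ qualifies. Since $s_{ij}\in[q,4q]$,
\begin{equation}\label{eq:two}
(\rho_i-\rho_j)^+\le(\rho_i-s_{ij})+(s_{ij}-\rho_j)^+\le(\rho_i-s_{ij})+2\int_{q/2}^{4q}\one[\rho_j\le x<s_{ij}]\,dx .
\end{equation}

Fix $j\in A_q$ and let $y>q$ be the level in which it completes. Consecutive levels in $[q,4q]$ differ by at most $2\delta q$. So $s_{ij}\ge\min\{\rho_i,y\}-2\delta q$, that is, $\rho_i-s_{ij}\le(\rho_i-y)^++2\delta q$. Every $i\in K$ with $i\prec j$ belongs to $S_{\min\{y,2q\}}$ and has $z_i=\rho_i$. Hence
\begin{equation}\label{eq:gap}
\sum_{i\in K:\,i\prec j}w_i(\rho_i-s_{ij})\le qB_q+2\delta qW_q\le2qB_q .
\end{equation}
So the first term of~\eqref{eq:two} contributes at most $2qB_qW_q$ to $R_q$.

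For the second term, fix $x\in[q/2,4q)$. Call $(i,j)$ a \emph{crossing pair} if $i\in K$, $i\prec j$, and $\rho_j\le x<s_{ij}$. We bound the sum of $w_iw_j$ over crossing pairs. For each $j$ with $\rho_j\le x$, let
\[
N_j=\{j'\succeq j:\rho_{j'}\le x\},\qquad\mu_j=w(N_j),
\]
and let $U_j$ be the prefix that Lemma~\ref{lem:half} gives for $N_j$. The $\mu_j$ are the partial sums of the weights of these jobs in reverse order of completion. So for every $b>0$,
\begin{equation}\label{eq:partial}
\sum_{j:\mu_j\le b}w_j\le b,\qquad\sum_{j:\mu_j>b}\frac{w_j}{\mu_j^2}\le\frac1b+\int_b^\infty\frac{d\mu}{\mu^2}=\frac2b .
\end{equation}
In the second sum, the term with the smallest $\mu_j$ is at most $1/b$, and the integral bounds the rest.

We claim that every crossing pair is of at least one of the following types:
\begin{enumerate}
\item[(a)] $\mu_j\le B_q$;
\item[(b)] $\mu_j>B_q$ and $i\in U_j$;
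\item[(c)] $\mu_j\le8D_i/(\delta q)$;
\item[(d)] $\mu_j>B_q$ and $1\le16(\rho_i-s_{ij})I(x)/(\delta q\mu_j^2)$.
\end{enumerate}
Suppose that (a) and (b) fail. Then $\mu_j>B_q$, and all of $U_j$ precedes $i$ in $\sigma$. All jobs of $N_j$ are alive at the end of level $s=s_{ij}$, so~\eqref{eq:hit} applies to $N_j\cap U_j$, whose weight is at least $\mu_j/2$. Since $x<s\le\rho_i$, we have $(\rho_u-s)^+\le(\rho_u-\rho_i)^++(\rho_i-s)\one[\rho_u>x]$. Therefore
\[
\frac{\delta q\mu_j}4\le\sum_{u\in U_j}w_u(\rho_u-s)^+\le D_i+(\rho_i-s)\frac{2I(x)}{\mu_j}.
\]
One of the two terms on the right is at least $\delta q\mu_j/8$, which gives (c) or (d).

By~\eqref{eq:partial}, type (a) contributes at most $B_qW_q$, and type (c) contributes at most $\frac8{\delta q}\sum_{i\in K}w_iD_i$. In type (b) we have $\rho_i>x$, so for each $j$ the eligible jobs $i$ weigh at most $2I(x)/B_q$. This type therefore contributes at most $2I(x)W_q/B_q\le I(x)/\delta$. By~\eqref{eq:gap} and~\eqref{eq:partial}, type (d) contributes at most
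\[
\frac{16I(x)}{\delta q}\sum_{j:\mu_j>B_q}\frac{w_j}{\mu_j^2}\sum_{i\in K:\,i\prec j}w_i(\rho_i-s_{ij})
\le\frac{16I(x)}{\delta q}\cdot\frac2{B_q}\cdot2qB_q=\frac{64I(x)}\delta .
\]
Integrating the four bounds over $x\in[q/2,4q)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets $K_q$ partition $J$, and each $x$ lies in $[q/2,4q)$ for three rounds $q$. So Lemma~\ref{lem:inv} and~\eqref{eq:split} give $\sum_qR_q=O(\sum_qqB_qW_q+\eta/\delta)$. By Lemmas~\ref{lem:decomp} and~\ref{lem:budget}, there is an absolute constant $C\ge100$ such that
\[
\alg\le\opt+C\big(\delta\,\opt+\eta/\delta+\Gamma_{L/\delta}\big).
\]
Take $T=\lceil C/\eps\rceil$. Then $L/\delta=O(\theta)$, and $\Gamma_{a\theta}\le a\Gamma_\theta$ for all $a\ge1$.
\end{proof}

\subsection{Guarantees for Unit Weights}

\begin{corollary}\label{cor:unit}
For unit weights and $\eps\in(0,1]$, there are a deterministic algorithm and $\kappa=O(\eps^{-3/2}\log(2k/\eps))$ with the following property. If~\eqref{eq:assume} holds with a sufficiently small absolute constant $c$, then $\alg\le(1+\eps)\opt+O(\eta(\sigma_\ell)/\eps)$ for all $\ell\in[k]$.
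\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with a parameter $\eps'$ and its corresponding $\theta$. Let $\kappa=\lceil\theta/\sqrt{\eps'}\rceil$. With unit weights, $\gamma_\theta=G\min\{G,\theta\}$. When $G>\kappa$ we have $G\theta\le\kappa\sqrt{\eps'}\,G\le\kappa^2+\eps'G^2$. So in all cases
\[
\gamma_\theta(x)\le\min\{G(x),\kappa\}^2+\eps'G(x)^2 .
\]
Let $S$ consist of the $\min\{\kappa,n\}$ largest jobs. Applying~\eqref{eq:opt} to $S$ and to $J$ gives
\[
\Gamma_\theta\le2\opt(S)+2\eps'\opt\le2(c\eps+\eps')\opt .
\]
It suffices to take $c$ and $\eps'/\eps$ to be small constants.
\end{proof}

\begin{corollary}\label{cor:regret}
Consider $n\ge2$ jobs with unit weights and sizes at most $1$. For every $\bar\eta\ge0$ there is a deterministic algorithm with
\[
\alg\le\opt+O\Big(n\sqrt{\bar\eta+n\log(2kn)}\Big)
\]
whenever some prediction has error at most $\bar\eta$.
\end{corollary}
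\begin{proof}
Let $\eps=\sqrt{\bar\eta+n\ln(2kn)}/n$. If $\eps>1$, any schedule without idle time suffices, since it costs at most $n^2$. Otherwise use~\eqref{eq:intro} with $\opt\le n^2$, $\sum_jp_j\le n$, and $1/\eps\le n$.
\end{proof}

\section{Lower Bounds for Deterministic Algorithms}\label{sec:lower}

Both lower bounds use $n=2m$ jobs of unit weight, divided into groups $J_1$ and $J_2$ of $m$ jobs each. For $H\subseteq J_2$, the instance $J(H)$ gives size $1$ to the jobs of $H$, size $2$ to those of $J_1$, and size $3$ to those of $J_2\setminus H$. Every such instance has $2m^2\le\opt\le9m^2$ and $\sum_jp_j\le5m$.

Fix the predictions and a deterministic algorithm, and run it on $J(\emptyset)$. Let $e_j(t)$ be the processing that $j$ has received by time $t$. Let $t_0$ be the $\lceil m/2\rceil$-th smallest completion time in $J_1$.

\begin{lemma}\label{lem:lb}
Let $t\le t_0$, and let $H\subseteq J_2$ satisfy $e_j(t)<1$ for all $j\in H$. On the instance $J(H)$:
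\begin{enumerate}
\item[(i)] $\alg-\opt\ge\frac m6\sum_{j\in J_2\setminus H}e_j(t)$;
\item[(ii)] if $t=t_0$, then $\alg-\opt\ge m|H|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The runs on $J(\emptyset)$ and $J(H)$ agree up to time $t$. In this proof $e_j$ and $C_j$ refer to the run on $J(H)$. We use the pairwise accounting of~\cite{MPT94}. Since $C_j\ge\sum_ie_i(C_j)$,
\[
\alg-\opt\ge\sum_{i<j}\big(e_i(C_j)+e_j(C_i)-\min\{p_i,p_j\}\big),
\]
and every term is nonnegative.

At least $m/2$ jobs $i\in J_1$ have $C_i\ge t$. Pair such a job with $j\in J_2\setminus H$. If $C_i\le C_j$, the term is $e_j(C_i)\ge e_j(t)$. Otherwise it is at least $3-2\ge e_j(t)/3$. This proves (i). If $t=t_0$, at least $m/2$ jobs of $J_1$ complete before every job of $H$, and each such pair has a term of at least $2-1$. This proves (ii).
\end{proof}

\subsection{Dependence on the Error}

\begin{theorem}\label{thm:lb1}
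Fix $\eps\in(0,1/160]$, $k\ge2$, and $\lambda\ge0$. Suppose that a deterministic algorithm satisfies
\[
\alg\le(1+\eps)\opt+\lambda\min_\ell\eta(\sigma_\ell)+o(n^2)
\]
on all instances with unit weights and sizes in $\{1,2,3\}$. Then $\lambda\ge1/(720\eps)$.
\end{theorem}
\begin{proof}
Let $\sigma_1$ list $J_1$ before $J_2$, and let all other predictions list $J_2$ before $J_1$. For large $m$ the guarantee implies $\alg-\opt\le10\eps m^2+\lambda\min_\ell\eta(\sigma_\ell)$.

On $J(\emptyset)$ the prediction $\sigma_1$ has no error, so Lemma~\ref{lem:lb}(i) gives $\sum_{j\in J_2}e_j(t_0)\le60\eps m$. Let $H=\{j\in J_2:e_j(t_0)<1\}$, so that $|J_2\setminus H|\le60\eps m$. On $J(H)$, every inversion of $\sigma_2$ involves a job of $J_2\setminus H$, and each such job contributes at most $2m+m$ to the error. Hence $\eta(\sigma_2)\le180\eps m^2$. By Lemma~\ref{lem:lb}(ii),
\[
(1/2-30\eps)m^2\le10\eps m^2+180\lambda\eps m^2 .
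\]
Since $40\eps\le1/4$, the claim follows.
\end{proof}

For large $n$ these instances satisfy~\eqref{eq:assume} for any $\kappa=o(n)$, so that assumption does not help.

\subsection{Dependence on the Number of Predictions}

\begin{theorem}\label{thm:lb2}
Let $\ln k\le m\le k$ and $m\ln k\ge64$. For every deterministic algorithm there are an instance $J(H)$ with $2m$ jobs and $k$ predictions, one of which has no error, such that
\[
\alg\ge\opt+m^{3/2}\sqrt{\ln k}\,/96 .
\]
\end{theorem}
\begin{proof}
Let $d=\lfloor\sqrt{m\ln k}/8\rfloor$, so that $\sqrt{m\ln k}/16\le d\le m/8$. Draw independent uniform subsets $H_1,\dots,H_k$ of $J_2$, each of size $d$. A fixed set of $2d$ jobs of $J_2$ is disjoint from $H_\ell$ with probability
\[
\prod_{i=0}^{2d-1}\Big(1-\frac d{m-i}\Big)\ge\Big(1-\frac{2d}m\Big)^{2d}\ge e^{-8d^2/m}\ge k^{-1/8}.
\]
So the probability that some set of $2d$ jobs meets every $H_\ell$ is at most $m^{2d}\exp(-k^{7/8})$. This is less than $1$, because $\ln k\le2k^{1/4}$ implies $2d\ln m\le\frac14\sqrt k(\ln k)^{3/2}<k^{7/8}$. Fix $H_1,\dots,H_k$ such that every set of at most $2d$ jobs is disjoint from one of them. Let $\sigma_\ell$ list $H_\ell$, then $J_1$, then $J_2\setminus H_\ell$. It has no error on $J(H_\ell)$.

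In the run on $J(\emptyset)$, let $t$ be the earlier of $t_0$ and the first time at which $J_2$ has received $2d$ units in total. At most $2d$ jobs of $J_2$ have $e_j(t)\ge1$, so some $H=H_\ell$ contains none of them. If $t=t_0$, Lemma~\ref{lem:lb}(ii) gives $\alg-\opt\ge md/2$ on $J(H)$. Otherwise $J_2\setminus H$ has received at least $2d-d$ units by time $t$, and Lemma~\ref{lem:lb}(i) gives $\alg-\opt\ge md/6$.
\end{proof}

In its range of parameters, this theorem matches Corollary~\ref{cor:regret} with $\bar\eta=0$. It also settles the two remaining parameters.

\begin{corollary}
Let $\eps$ be sufficiently small and let $k\ge\eps^{-3}$. Consider a deterministic algorithm on unit-weight instances in which some prediction has no error.
\begin{enumerate}
\item If it always has $\alg\le(1+\eps)\opt+\theta\sum_jp_j$, then $\theta=\Omega(\eps^{-1}\log(k/\eps))$.
\item If it has $\alg\le(1+\eps)\opt$ whenever~\eqref{eq:assume} holds, for a fixed constant $c>0$, then $\kappa=\Omega(\eps^{-3/2}\log(k/\eps))$.
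\end{enumerate}
\end{corollary}
\begin{proof}
Take $m=\lfloor(2000\eps)^{-2}\ln k\rfloor$. The hypotheses of Theorem~\ref{thm:lb2} hold, since $\eps$ is small and $\eps^{-2}\le k^{2/3}$. Also $m=\Theta(\eps^{-2}\log(k/\eps))$. The resulting instance has
\[
\alg\ge\opt+20\eps m^2\ge(1+\eps)\opt+11\eps m^2 .
\]
As $\sum_jp_j\le5m$, the first guarantee forces $\theta\ge2\eps m$. Any set $S$ of at most $\kappa$ jobs has $\opt(S)\le3\kappa^2$, and $\opt\ge2m^2$. So the instance satisfies~\eqref{eq:assume} unless $\kappa>m\sqrt{2c\eps/3}$, which gives the second claim.
\end{proof}

\section{Conclusion}

Random sampling is not needed to schedule with a portfolio of predicted orderings. A deterministic algorithm comes within $1+\eps$ of the optimum, up to $O(1/\eps)$ times the best error and a term logarithmic in the size of the portfolio, even for weighted jobs. The factor $1/\eps$ is the exact price of determinism up to constants, since randomized algorithms avoid it on instances of bounded sizes.

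Our additive term is shown to be optimal only for $k\ge\eps^{-3}$, and its correct order for smaller portfolios remains open. It would also be interesting to extend the guarantee to release dates and parallel machines.

\end{document}
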